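# Necessary and Sufficient Conditions for the Asymptotic Normality of Error Estimates for the Partitioning Classification Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The resubstitution and the deleted estimate of the error probability $L_n$ of the partitioning rule are considered for arbitrary distributions with positive Bayes error $L^*$, and for arbitrary partitions whose largest cell probability tends to zero. For each estimate we give a necessary and sufficient condition for its difference from $L_n$ to be asymptotically normal with mean zero. The variance of the deleted estimate contains a term due to tied votes, and one explicit statistic standardizes this estimate correctly whenever some deterministic sequence does. In particular, no margin or smoothness condition is needed if all cells have probability $o(n^{-1/2})$. For a class of smooth problems and fine cubic partitions the asymptotic variance is $L^*(1-L^*)+\beta/4$, where $\beta$ is the density of the posterior probability at $1/2$. A smoothed version of the deleted estimate is asymptotically normal in every case, and gives asymptotically exact confidence intervals for $L_n$.

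## 1 Introduction

Consider a random pair $(X,Y)$ in $\mathcal R^d\times\{0,1\}$, and write
$$\mu(A)=\mathbf P\{X\in A\},\qquad \nu(A)=\mathbf P\{X\in A,Y=1\},\qquad P_1(x)=\mathbf P\{Y=1|X=x\}.$$
No classifier has error probability below the Bayes error $L^*=\mathbf E\min\{P_1(X),1-P_1(X)\}$.

The data $D_n$ consist of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Let $\mathcal P_n=\{A_{nj}\}$ be a nonrandom finite or countable partition. Let $U_j$ and $V_j$ be the numbers of sample points in $A_{nj}$ with label 1 and 0, and put $N_j=U_j+V_j$ and $S_j=U_j-V_j$. The partitioning rule $g_n$ decides 1 on $A_{nj}$ if $S_j>0$, and 0 otherwise. Its error probability $L_n=\mathbf P\{g_n(X)\ne Y|D_n\}$ is at least
$$R_n^*=\sum_j\min\{\nu(A_{nj}),\mu(A_{nj})-\nu(A_{nj})\}\ge L^*.$$
The resubstitution and the deleted estimate of $L_n$ are
$$\hat L_n=\frac1n\sum_{i=1}^nI_{\{g_n(X_i)\ne Y_i\}},\qquad \bar L_n=\frac1n\sum_{i=1}^nI_{\{g_{n,i}(X_i)\ne Y_i\}},$$
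where $g_{n,i}$ is built on $\mathcal P_n$ without the $i$-th pair. We say that an estimate $L_n'$ *has a normal limit* if $n(L_n'-L_n)/c_n\xrightarrow{\mathcal D}N(0,1)$ for some numbers $c_n>0$.

Building on Györfi and Horváth (1998), Pintér (2002) obtained normal limits for both estimates. That paper assumes that $\mu$ has a density, that the $m_n$ cells are shrinking rectangles of regular shape, and that for some $c>0$
$$|\mu(A_{nj})-2\nu(A_{nj})|>c\mu(A_{nj})\ \text{ for all } n,j,\qquad m_n^2/n\to0.\tag{1}$$
The first requirement is a margin condition, which keeps the average of $P_1$ over every cell away from $1/2$. The variance is stated there as $L^*/2$. It should read $L^*(1-L^*)$; see the remark after Theorem 2.

General limit theorems for cross-validation have since been proved under stability conditions by Bayle, Bayle, Janson and Mackey (2020) and by Austern and Zhou (2020); see also Lei (2025). For the 0–1 loss, Bayle et al. estimate the variance by $\bar L_n(1-\bar L_n)$. O'Connell and Speiser (2026) give sufficient conditions for normality around the expected value that allow higher order terms in the variance. Du, Liu, Li and Guo (2026) construct learners for which the limit is normal but the naive variance is wrong. The harm done by tied votes to the mean squared error is known from Devroye, Györfi and Lugosi (1996, Sec. 24.5) and, for a single cell, from Nachum, Urbanke and Weinberger (2026). Finite sample formulas for bias and variance are in Braga-Neto and Dougherty (2005). To our knowledge, no earlier work determines when $\hat L_n$ or $\bar L_n$ has a normal limit.

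We settle this question in Theorems 2 and 3, after bounding the bias in Section 2. Theorem 3 is the main result. It covers cases where $\bar L_n(1-\bar L_n)$ is the wrong variance and cases where $\sqrt n$ is the wrong rate. Theorem 4 shows that a modified deleted estimate always has a normal limit. Explicit examples are worked out in Section 3.4.

The proofs use Poissonization and the partial inversion of Bartlett (1938), in the manner of Le Cam (1958) and Holst (1979); see also Morris (1975). A necessary and sufficient condition of a similar kind was found for the Good–Turing estimate by Zhang and Zhang (2009).

The standing assumption of the paper is
$$\max_j\mu(A_{nj})\to0,\qquad \liminf_{n\to\infty}R_n^*>0.\tag{2}$$
It holds, for example, if $L^*>0$, $\mu$ has a density and the cell diameters tend to zero uniformly. Except in Corollary 2, the distribution may change with $n$. The letter $C$ denotes constants that do not depend on $n$ or $j$, and $\mathbf E[Z;A]$ means $\mathbf E ZI_A$.

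## 2 Rate of Convergence

Discard the cells of probability zero, and put
$$a_j=n\nu(A_{nj}),\qquad \lambda_j=n\mu(A_{nj}),\qquad b_j=\lambda_j-a_j,\qquad \theta_j=(a_j-b_j)/\lambda_j.$$
A deleted point with label 1 is misclassified exactly when $S_j\le1$, and one with label 0 exactly when $S_j\ge0$. Hence
$$n(\hat L_n-L_n)=\sum_jH_j,\qquad n(\bar L_n-L_n)=\sum_jW_j,\qquad W_j=H_j+G_j,\tag{3}$$
where
$$H_j=(U_j-a_j)I_{\{S_j\le0\}}+(V_j-b_j)I_{\{S_j\ge1\}},\qquad G_j=\lceil N_j/2\rceil I_{\{S_j\in\{0,1\}\}}.$$
Let $H_j^*=U_j-a_j$ if $a_j\le b_j$, and $H_j^*=V_j-b_j$ otherwise.

We write $\tilde{\mathbf P}$ and $\tilde{\mathbf E}$ for the model in which all $U_j,V_j$ are independent Poisson variables with means $a_j,b_j$. Conditioning it on $\sum_jN_j=n$ gives the true law of the counts. With $q_j(s)=\tilde{\mathbf P}\{S_j=s\}$, our results are expressed through
$$\gamma_j=a_jq_j(0)+b_jq_j(1),\qquad \tau_j=a_j^2q_j(0)+b_j^2q_j(1),\qquad \Gamma_n=\sum_j\gamma_j,$$
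$$\rho_j=a_j\tilde{\mathbf P}\{S_j\le0\}+b_j\tilde{\mathbf P}\{S_j\ge1\},\qquad \ell_n=\frac1n\sum_j\rho_j.$$
Since $R_n^*\le\ell_n\le1-R_n^*$, we have $\liminf\ell_n(1-\ell_n)>0$.

Put $M_j=|U_j-a_j|+|V_j-b_j|$ and $\zeta_j=(N_j-\lambda_j)/\sqrt n$. Then $|H_j|$, $|H_j^*|$ and $\sqrt n|\zeta_j|$ are at most $M_j$, and $\sum_j\zeta_j=0$ under $\mathbf P$. Also $\tilde{\mathbf E}M_j^2\le2\lambda_j$ and $\tilde{\mathbf E}M_j^4\le C(\lambda_j+\lambda_j^2)$, so by (2)
$$\sum_j\tilde{\mathbf E}M_j^2\le2n,\quad \sum_j\tilde{\mathbf E}M_j^4=o(n^2),\quad \sum_j\tilde{\mathbf E}\zeta_j^2=1,\quad \sum_j\tilde{\mathbf E}\zeta_j^4\to0.\tag{4}$$

We drop the index $j$ when one cell is considered. Given $N=k\ge1$, the probability of $S=s$ equals its value for $\theta=0$, which is at most $k^{-1/2}$, times $(1+\theta)^{(k+s)/2}(1-\theta)^{(k-s)/2}$. As $\log(1+x)\le x-x^2/4$ for $|x|\le1$,
$$\tilde{\mathbf P}\{S=s|N=k\}\le k^{-1/2}e^{\theta s-k\theta^2/4}.\tag{5}$$

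**Lemma 1** *For every cell:*

*(i) $\tilde{\mathbf E}G=\gamma$, $\ \tilde{\mathbf E}W=0$, $\ \tilde{\mathbf E}W(N-\lambda)=\rho$ and $\tilde{\mathbf E}W^2=\rho+\tau$.*

*(ii) $H^*\ge H$, $\ \tilde{\mathbf E}(H^*-H)=\gamma$ and $0\le\rho-\min(a,b)\le\gamma$.*

*(iii) $\tilde{\mathbf E}(G|N)\le e\sqrt N$, $\ \gamma\le e\sqrt\lambda\,e^{-\lambda\theta^2/5}$ and $\tau\le\lambda\gamma$.*

*(iv) Let $\varphi$ be the standard normal density. As $\lambda\to\infty$, both $\gamma/\sqrt\lambda$ and $2\tau/\lambda^{3/2}$ equal $\varphi(\sqrt\lambda\theta)+o(1)e^{-\lambda\theta^2/6}$, uniformly in $\theta$.*

PROOF

(i): We use the Poisson identities
$$\tilde{\mathbf E}Uf(U,V)=a\tilde{\mathbf E}f(U+1,V),\qquad \tilde{\mathbf E}Vf(U,V)=b\tilde{\mathbf E}f(U,V+1).\tag{6}$$
Since $G=UI_{\{S=1\}}+VI_{\{S=0\}}$, they give $\tilde{\mathbf E}G=\gamma$. Since
$$W=UI_{\{S\le1\}}-aI_{\{S\le0\}}+VI_{\{S\ge0\}}-bI_{\{S\ge1\}},$$
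they also give
$$\tilde{\mathbf E}Wf=a\tilde{\mathbf E}[f(U+1,V)-f(U,V);S\le0]+b\tilde{\mathbf E}[f(U,V+1)-f(U,V);S\ge1].$$
The choices $f=1$ and $f=N-\lambda$ prove the next two claims. For $f=W$ the two increments, on the indicated events, are
$$1+VI_{\{S=-1\}}+(a-b)I_{\{S=0\}}\quad\text{and}\quad 1+UI_{\{S=2\}}+(b-a)I_{\{S=1\}}.$$
By (6), $\tilde{\mathbf E}[V;S=-1]=bq(0)$ and $\tilde{\mathbf E}[U;S=2]=aq(1)$. Therefore $\tilde{\mathbf E}W^2=\rho+\tau$.

(ii): Let $F$ be the event of a wrong vote, that is, $\{S\ge1\}$ if $a\le b$ and $\{S\le0\}$ otherwise. Then $H^*-H=(|S|+|a-b|)I_F$ and $\rho-\min(a,b)=|a-b|\tilde{\mathbf P}(F)$. Moreover $\tilde{\mathbf E}H^*=0$, and $\tilde{\mathbf E}H=-\gamma$ by (i).

(iii): Put $z=e^{-\theta^2/4}$. As $S$ and $N$ have the same parity, (5) gives $\tilde{\mathbf E}(G|N)\le e\sqrt Nz^N$. By the Cauchy–Schwarz inequality,
$$\tilde{\mathbf E}\sqrt Nz^N\le(\tilde{\mathbf E}Nz^N\,\tilde{\mathbf E}z^N)^{1/2}\le\sqrt\lambda\,e^{-\lambda(1-z)},$$
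and $1-z\ge\theta^2/5$. The bound on $\tau$ follows from its definition.

(iv): If $\lambda\to\infty$ and $\sqrt\lambda\theta\to x$, then $S/\sqrt\lambda\xrightarrow{\mathcal D}N(x,1)$. Since $|\tilde{\mathbf E}e^{itS}|=e^{-\lambda(1-\cos t)}$, Fourier inversion and dominated convergence give $\sqrt\lambda q(s)\to\varphi(x)$ for $s=0,1$. This proves the claim for bounded $\sqrt\lambda\theta$. For large $\sqrt\lambda|\theta|$ it follows from (iii). □

**Theorem 1** *There is a binomial $(n,R_n^*)$ variable $B_n$ such that, for large $n$,*
$$\mathbf E|n(\hat L_n-L_n)-(B_n-nR_n^*)|+n\mathbf E|\bar L_n-\hat L_n|+n\mathbf E(L_n-R_n^*)\le C\Gamma_n.$$

PROOF

Let $B_n$ count the errors made on the sample by the rule that decides 0 exactly in the cells with $a_j\le b_j$. Then $B_n-nR_n^*=\sum_jH_j^*$. The three random variables to be bounded are
$$\sum_j(H_j^*-H_j),\qquad \sum_jG_j,\qquad \sum_j|a_j-b_j|I_{F_j}\le\sum_j(H_j^*-H_j).$$
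Apply Lemma 1 and Lemma A.1 of the Appendix. □

Under the margin condition in (1), Lemma 1(iii) gives $\Gamma_n=O(m_n)$. This recovers the rate $\mathbf E(L_n-R_n^*)=O(m_n/n)$ of Pintér (2002).

## 3 Error Estimation

### 3.1 Resubstitution Estimate

**Theorem 2** *The resubstitution estimate has a normal limit if and only if $\Gamma_n=o(\sqrt n)$. In that case*
$$\frac{\sqrt n(\hat L_n-L_n)}{\sqrt{R_n^*(1-R_n^*)}}\xrightarrow{\mathcal D}N(0,1),$$
*and the same is true of $\bar L_n$.*

PROOF

Sufficiency and both limits follow from Theorem 1 and the central limit theorem for $B_n$.

Suppose instead that $\Gamma_n/\sqrt n$ tends to a limit in $(0,\infty]$ along a subsequence. By (4), $u_n=n^{-1/2}\sum_j\tilde{\mathbf E}H_j\zeta_j$ is bounded. The variables
$$\xi_j=(H_j+\gamma_j)/\sqrt n-u_n\zeta_j$$
are centered under $\tilde{\mathbf P}$, have bounded total variance, and satisfy Lindeberg's condition and $\sum_j\tilde{\mathbf E}\xi_j\zeta_j=0$. By Lemma A.3, along a further subsequence $\sum_j\xi_j\xrightarrow{\mathcal D}N(0,v)$ for some $v\ge0$. Hence
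$$\mathbf P\{\hat L_n<L_n\}=\mathbf P\Big\{\sum_j\xi_j<\Gamma_n/\sqrt n\Big\}$$
tends to a number larger than $1/2$, which excludes a normal limit. □

**Remark.** Under (1) we have $\Gamma_n=o(\sqrt n)$, and for a fixed distribution and shrinking cells $R_n^*\to L^*$. So the variance in Theorems 2 and 4 of Pintér (2002) has to be $L^*(1-L^*)$. For a direct check, let $X$ be uniform on $[0,1]$, let $P_1\equiv0.1$, and use $\lceil n^{1/3}\rceil$ equal intervals. With probability tending to one, $L_n=0.1$ and $\hat L_n=\bar L_n=n^{-1}\sum_iY_i$. The limiting variance is $0.09$, whereas $L^*/2=0.05$.

### 3.2 Deleted Estimate

By (3), the deleted estimate corrects the bias of $\hat L_n$ by jumps of size about $\lambda_j/(2n)$, which occur in the cells with a tied or nearly tied vote. A normal limit exists exactly when the large jumps carry a negligible part of this correction. Define
$$v_n(c)=n\ell_n(1-\ell_n)+\sum_{j:\lambda_j\le c}\tau_j,$$
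and the statistics
$$\hat\tau_j=U_j(U_j-1)I_{\{S_j=2\}}+V_j(V_j-1)I_{\{S_j=-1\}},\qquad \hat v_n=n\bar L_n(1-\bar L_n)+\sum_j\hat\tau_j.$$

**Theorem 3** *Let $c_n>0$. Then $n(\bar L_n-L_n)/c_n\xrightarrow{\mathcal D}N(0,1)$ if and only if*
$$\sum_{j:\lambda_j>\epsilon c_n}\gamma_j=o(c_n)\quad\text{for every }\epsilon>0\tag{7}$$
*and*
$$v_n(c_n)/c_n^2\to1.\tag{8}$$
*In that case $\hat v_n/c_n^2\to1$ in probability. Thus, whenever the deleted estimate has a normal limit,*
$$n(\bar L_n-L_n)/\sqrt{\hat v_n}\xrightarrow{\mathcal D}N(0,1).$$

PROOF

Write $T_n=n(\bar L_n-L_n)$. In the first two steps $c_n$ is any sequence with $\sqrt n=O(c_n)$. Note that (8) implies this property.

*Step 1: large jumps.* By Lemma 1(iii), the Cauchy–Schwarz inequality and (4),
$$\sum_j\tilde{\mathbf E}G_j\zeta_j^2\le e\sqrt n\Big(\sum_j\tilde{\mathbf E}\zeta_j^4\Big)^{1/2}=o(\sqrt n).\tag{9}$$
Hence $\sum_j\tilde{\mathbf E}[G_j;|N_j-\lambda_j|>\epsilon c_n]=o(c_n)$ for every $\epsilon>0$. If $G_j\ne0$, then $N_j/2\le G_j\le N_j$. It follows that (7) is equivalent to
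$$\sum_j\tilde{\mathbf E}[G_j;G_j>\epsilon c_n]=o(c_n)\quad\text{for every }\epsilon>0.\tag{10}$$
If $\lambda_j\le c_n$, then $G_j\le c_n+\sqrt n|\zeta_j|\le Cc_n(1+\zeta_j^2)$. So (9) and (10) imply
$$\sum_{j:\lambda_j\le c_n}\tilde{\mathbf E}[G_j^2;G_j>\epsilon c_n]=o(c_n^2).\tag{11}$$

*Step 2: sufficiency.* We prove that (7) and $v_n(c_n)/c_n^2\to v<\infty$ imply $T_n/c_n\xrightarrow{\mathcal D}N(0,v)$.

Let $W_j'=W_j$ if $\lambda_j\le c_n$, and $W_j'=H_j^*$ otherwise. Lemma 1 gives $\tilde{\mathbf E}|W_j-H_j^*|\le2\gamma_j$. Thus $\mathbf E|T_n-\sum_jW_j'|=o(c_n)$, by (7) and Lemma A.1. Put
$$\xi_j=\big(W_j'-\ell_n(N_j-\lambda_j)\big)/c_n.$$
Both $\tilde{\mathbf E}(H_j^*)^2$ and $\tilde{\mathbf E}H_j^*(N_j-\lambda_j)$ equal $\min(a_j,b_j)$, which is within $\gamma_j$ of $\rho_j$. Therefore Lemma 1(i) and (7) give
$$\tilde{\mathbf E}\xi_j=0,\qquad \sum_j\tilde{\mathbf E}\xi_j\zeta_j\to0,\qquad \sum_j\tilde{\mathbf E}\xi_j^2=\frac{v_n(c_n)+o(c_n)}{c_n^2}\to v.$$
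Lindeberg's condition follows from (4) and (11), and Lemma A.3 proves the claim.

*Step 3: necessity.* Assume $T_n/c_n\xrightarrow{\mathcal D}N(0,1)$. It is enough to show that every subsequence has a further subsequence along which (7) and (8) hold, so we pass to subsequences freely.

Let $\chi(x)=\min(x^2,|x|)$. By continuity there is a $d_n\ge\sqrt n$ with
$$n/d_n^2+\sum_j\tilde{\mathbf E}\chi(G_j/d_n)=1.\tag{12}$$
Put
$$x_j=G_j/d_n,\qquad z_j=\big(H_j-\ell_n(N_j-\lambda_j)\big)/d_n,\qquad \xi_j=x_j+z_j.$$
Then $|z_j|\le M_j/\sqrt n$. We check the conditions of Lemma A.2.

- Lemma 1 gives $\tilde{\mathbf E}\xi_j=0$, $\sum_j\tilde{\mathbf E}\xi_j\zeta_j=0$ and $\tilde{\mathbf E}\chi(\xi_j)\le\tilde{\mathbf E}|\xi_j|\le C\sqrt{\lambda_j/n}$.
- The sum $\sum_j\tilde{\mathbf E}\chi(\xi_j)$ is bounded, by (4), (12) and $\chi(x+z)\le4\chi(x)+4\chi(z)$.
- By (4) and (9), $\sum_j\tilde{\mathbf E}|\xi_j|\zeta_j^2\to0$.

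Consequently
$$\mathbf Ee^{itT_n/d_n}=e^{\Lambda_n(t)}+o(1),\qquad \Lambda_n(t)=\sum_j\tilde{\mathbf E}(e^{it\xi_j}-1-it\xi_j).$$

By Lemma A.1, $\mathbf E|T_n|=O(d_n)$. Hence $c_n/d_n$ is bounded, and we may assume $c_n/d_n\to\sigma\ge0$. We have $|\Lambda_n(t)|\le Ct$ for $0<t\le1$. Fix such a $t$ with $Ct\le1$. Since $e^{\Lambda_n(t)}$ tends to the positive number $e^{-\sigma^2t^2/2}$, the imaginary part of $\Lambda_n(t)$ tends to zero. With $\psi(x)=x-\sin x$, this says
$$\sum_j\tilde{\mathbf E}\psi(t\xi_j)\to0.$$
From $0\le\psi'(x)\le2\min(1,x^2)$ we obtain, for every $\delta>0$,
$$|\psi(t\xi_j)-\psi(tx_j)|\le4|z_j|\min(1,x_j^2)+4|z_j|^3\le4\delta\big(\chi(x_j)+z_j^2\big)+4(\delta^{-3}+\delta^{-1})z_j^4.$$
Summing, using (4) and (12), and letting $\delta\to0$, we get $\sum_j\tilde{\mathbf E}\psi(tx_j)\to0$. Now $x_j\ge0$, $\psi\ge0$ on $[0,\infty)$, and $\inf_{x>\epsilon}\psi(tx)/x>0$. So (10) holds with $d_n$ in place of $c_n$, and hence so do (7) and (11).

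By these two relations, (12) becomes
$$d_n^2=n+\sum_{j:\lambda_j\le d_n}\tilde{\mathbf E}G_j^2+o(d_n^2).$$
Lemma 1(i) and $\tilde{\mathbf E}H_j^2\le2\lambda_j$ give $\tau_j\le2\tilde{\mathbf E}G_j^2+4\lambda_j$ and $\tilde{\mathbf E}G_j^2\le2\tau_j+6\lambda_j$. We may therefore assume $v_n(d_n)/d_n^2\to v\in(0,\infty)$. Step 2 gives $T_n/d_n\xrightarrow{\mathcal D}N(0,v)$, so $\sigma^2=v>0$.

Thus (7) holds for $c_n$ as well. By (7) and $\tau_j\le\lambda_j\gamma_j$, we have $v_n(c_n)-v_n(d_n)=o(d_n^2)$, which proves (8).

*Step 4: the variance estimate.* Assume (7) and (8). By (6), $\tilde{\mathbf E}\hat\tau=\tau$. If $\hat\tau\ne0$, then $N^2/5\le\hat\tau\le N^2$. Using (6), $N^2=S^2+4UV$ and $\tilde{\mathbf E}[UV;S=s]=abq(s)$, we find
$$\tilde{\mathbf E}\hat\tau^2\le\tilde{\mathbf E}\hat\tau N^2=a^2\tilde{\mathbf E}[(N+2)^2;S=0]+b^2\tilde{\mathbf E}[(N+2)^2;S=1]\le C(1+\lambda^2)\tau.$$
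For $0<\epsilon<1$, Lemma A.1 now gives
$$\mathbf E\Big(\sum_{j:\lambda_j\le\epsilon c_n}(\hat\tau_j-\tau_j)\Big)^2\le C(1+\epsilon^2c_n^2)c_n^2.$$
For the other cells, Markov's and Chernoff's inequalities give
$$\tilde{\mathbf P}\{\hat\tau_j\ne0\}\le\tilde{\mathbf P}\{\hat\tau_j\ge\lambda_j^2/20\}+\tilde{\mathbf P}\{N_j<\lambda_j/2\}\le20\gamma_j/\lambda_j+e^{-\lambda_j/8}.$$
There are $O(\sqrt n)$ cells with $\lambda_j>\epsilon c_n$, and the sum of these bounds over them tends to zero by (7). By Lemma A.1, all their $\hat\tau_j$ vanish with probability tending to one. Also $\sum_{j:\epsilon c_n<\lambda_j\le c_n}\tau_j=o(c_n^2)$ by (7). As $\epsilon$ is arbitrary,
$$c_n^{-2}\Big(\sum_j\hat\tau_j-\sum_{j:\lambda_j\le c_n}\tau_j\Big)\to0\quad\text{in probability}.$$

Finally, $nL_n=\sum_j(a_jI_{\{S_j\le0\}}+b_jI_{\{S_j\ge1\}})$, so Lemma A.1 gives
$$\mathbf E(L_n-\ell_n)^2\le C\sum_j\lambda_j^2/n^2\to0.\tag{13}$$
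By (8) and Lemma 1(iii), $c_n^2=O(n^{3/2})$. Hence $\bar L_n-\ell_n\to0$ in probability, and $\hat v_n/c_n^2\to1$ follows. □

**Corollary 1** *Suppose that $\sqrt n\max_j\mu(A_{nj})\to0$, or that the margin condition in (1) holds, with any number of cells. Then the conclusions of Theorem 3 hold with*
$$c_n^2=n\ell_n(1-\ell_n)+\sum_j\tau_j.$$

PROOF

For every $\epsilon>0$ we have $\sum_{j:\lambda_j>\epsilon\sqrt n}(\gamma_j+\tau_j)\to0$. In the first case the sum is eventually empty, and in the second Lemma 1(iii) applies. This gives (7) and (8). □

### 3.3 Smoothed Deleted Estimate

When (7) fails, the jumps $G_j$ are too large and too rare. We spread each jump over the neighboring values of $S_j$ while almost preserving its mean. The sinc kernel was used for this purpose by Chen, Lei, Sudijono, Sun and Xie (2025), who evaluate threshold decisions in a Gaussian sequence model with mean squared error of order $\sqrt{\log n}/n$. Our aim is a limit law, valid for all cell sizes and with a norming computed from the data.

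For $k\ge1$ and integer $r$ put
$$\kappa_k=12\log(e+n/k),\qquad \omega_k=\pi\min\{1,\sqrt{\kappa_k/k}\},\qquad K_k(r)=\frac{\sin\omega_kr}{\pi r}\,e^{-4r^2/k},$$
where $K_k(0)=\omega_k/\pi$. With $r_j=U_j-\lceil N_j/2\rceil=\lfloor S_j/2\rfloor$, define
$$G_j^\circ=\lceil N_j/2\rceil K_{N_j}(r_j),\qquad L_n^\circ=\hat L_n+\frac1n\sum_jG_j^\circ.$$
If $N_j\le\kappa_{N_j}$, then $G_j^\circ=G_j$, and we set $\hat\tau_j^\circ=\hat\tau_j$. Otherwise we set $\hat\tau_j^\circ=(G_j^\circ)^2$. In empty cells both quantities are zero. Let $\tau_j^\circ=\tilde{\mathbf E}\hat\tau_j^\circ$ and
$$v_n^\circ=n\ell_n(1-\ell_n)+\sum_j\tau_j^\circ,\qquad \hat v_n^\circ=nL_n^\circ(1-L_n^\circ)+\sum_j\hat\tau_j^\circ.$$

**Theorem 4** *Under (2) alone,*
$$n(L_n^\circ-L_n)/\sqrt{v_n^\circ}\xrightarrow{\mathcal D}N(0,1),$$
*and $\hat v_n^\circ/v_n^\circ\to1$ in probability. Moreover,*
$$\tau_j^\circ\le C\lambda_je^{-\lambda_j\theta_j^2/10}\sqrt{\log\big(e+n/\max(1,\lambda_j)\big)}.\tag{14}$$

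Thus, with $z$ a normal quantile, the interval $L_n^\circ\pm z\sqrt{\hat v_n^\circ}/n$ covers $L_n$ with the nominal probability in the limit. Its length is at most of order $n^{-1/2}\log^{1/4}n$ in probability.

PROOF

Write $\mathbf E_k$ for expectation given $N=k$, and $W^\circ=H+G^\circ$.

*Step 1: the mean.* We first show that
$$|\mathbf E_ke^{itr-4r^2/k}|\le3e^{-kt^2/(12\pi^2)},\qquad |t|\le\pi.\tag{15}$$
Let $|\theta|\le1/2$. Write $e^{-4r^2/k}$ as the mean of $e^{irZ}$ over an independent $Z\sim N(0,8/k)$. The event $|Z|>|t|/2$ has probability at most $2e^{-kt^2/64}$. Outside it, $s=t+Z$ satisfies $|\sin(s/2)|\ge\sin(|t|/4)\ge|t|/5$, so
$$|\mathbf E_ke^{isr}|=\big(1-(1-\theta^2)\sin^2(s/2)\big)^{k/2}\le e^{-3kt^2/200}.$$
This gives (15). If $\theta>1/2$, then $\mathbf E_kr\ge k/4-1/2$. From $-4r^2/k\le k/36-2r/3$ and Hoeffding's lemma,
$$\mathbf E_ke^{-4r^2/k}\le e^{k/36-k/6+1/3+k/18}=e^{1/3-k/12},$$
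which again gives (15). For $\theta<-1/2$ replace $r$ by $-r$.

Since
$$I_{\{r=0\}}-K_k(r)=\frac1{2\pi}\int_{\omega_k<|t|\le\pi}e^{itr-4r^2/k}\,dt,$$
integration of (15) yields
$$|\mathbf E_k(G^\circ-G)|\le C\sqrt k\,e^{-\kappa_k/12}\le Ck^{3/2}/n.$$
Now use Lemma 1(i), the bounds $\tilde{\mathbf E}N^{3/2}\le C(\lambda+\lambda^{3/2})$ and $\tilde{\mathbf E}N^{3/2}|N-\lambda|\le C(\lambda+\lambda^2)$, and (2). They give
$$\sum_j|\tilde{\mathbf E}W_j^\circ|=o(\sqrt n),\qquad \sum_j\tilde{\mathbf E}W_j^\circ(N_j-\lambda_j)=n\ell_n+o(n).\tag{16}$$

*Step 2: upper bounds.* By (5), the conditional probability of a value $r$, multiplied by $e^{-8r^2/k}$, is at most $ek^{-1/2}e^{-k\theta^2/8}$. By Parseval's identity, $\sum_r(\sin\omega_kr)^2/(\pi r)^2=\omega_k/\pi$. Hence
$$\mathbf E_k(G^\circ)^2\le ek\sqrt{\kappa_k}\,e^{-k\theta^2/8}.$$
For $k\le\kappa_k$, (5) gives the same bound for $\mathbf E_k\hat\tau$, with $e^2$ in place of $e$. By (6) and the Cauchy–Schwarz inequality,
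$$\tau^\circ\le C\lambda\,(\tilde{\mathbf E}\kappa_{N+1})^{1/2}(\tilde{\mathbf E}e^{-N\theta^2/4})^{1/2}.$$
Jensen's inequality and $\tilde{\mathbf E}(N+1)^{-1}\le1/\max(1,\lambda)$ now give (14).

Both $(G^\circ)^2$ and $\hat\tau^\circ$ are at most $N\kappa_N$. If $N\kappa_N>\epsilon n$, then $N/n$ exceeds a positive number depending only on $\epsilon$, and so $N\kappa_N\le C_\epsilon N^2/n$. Thus
$$\sum_j\tilde{\mathbf E}[N_j\kappa_{N_j};N_j\kappa_{N_j}>\epsilon n]\le\frac{C_\epsilon}n\sum_j(\lambda_j+\lambda_j^2)=o(n).\tag{17}$$

*Step 3: the variance.* We claim that, uniformly over the cells,
$$\tilde{\mathbf E}(W^\circ)^2=\rho+\tau^\circ+o(\lambda+\tau^\circ).\tag{18}$$
Choose one cell for each $n$. By passing to subsequences we may assume that $\lambda$ is bounded or tends to infinity.

Let $\lambda$ be bounded. For large $n$ we have $G^\circ=G$ and $\hat\tau^\circ=\hat\tau$ on $\{N\le\log n\}$. By Lemma 1(i), the error in (18) is then at most $C\tilde{\mathbf E}[N^2;N>\log n]=O(\lambda/\log n)$.

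Let $\lambda\to\infty$, and put $Q=\tilde{\mathbf E}(G^\circ)^2$. For $|\theta|<1$, the binomial probabilities give
$$\frac{\mathbf E_k\hat\tau}{\mathbf E_kG^2}=\frac{1+\theta}{1-\theta}\quad(k\text{ even}),\qquad \frac{\mathbf E_k\hat\tau}{\mathbf E_kG^2}=\frac{k-1}{k+1}\cdot\frac{1-\theta}{1+\theta}\quad(k\text{ odd}).$$
As $k\to\infty$ this ratio tends to 1 uniformly for $|\theta|\le k^{-1/4}$. For $|\theta|>k^{-1/4}$ both expectations are at most $e^2k^{3/2}e^{-\sqrt k/4}$, by (5). For every $k$ both are at most $k^2$. Averaging over $N$, we obtain $\tau^\circ=Q+o(\lambda+Q)$. It remains to prove
$$\tilde{\mathbf E}(H+G^\circ)^2=\rho+Q+o(\lambda+Q).\tag{19}$$
Again there are two cases, up to subsequences.

Suppose that $\sqrt\lambda|\theta|\to\infty$. Then $\tilde{\mathbf P}\{H\ne H^*\}\to0$. Also $G^\circ/\sqrt\lambda\to0$ in probability, because $|G^\circ|\le N/|r|$. Since $\tilde{\mathbf E}M^4=O(\lambda^2)$, we get $\tilde{\mathbf E}H^2=\min(a,b)+o(\lambda)=\rho+o(\lambda)$. For every $\epsilon>0$,
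$$\tilde{\mathbf E}|HG^\circ|\le\epsilon\sqrt\lambda\,\tilde{\mathbf E}M+\big(Q\,\tilde{\mathbf E}[M^2;|G^\circ|>\epsilon\sqrt\lambda]\big)^{1/2}\le2\epsilon\lambda+o(\lambda+Q).$$
This proves (19).

Suppose that $\sqrt\lambda\theta$ is bounded. By (2), $\sqrt k\omega_k\to\infty$ uniformly for $\lambda/2\le k\le2\lambda$. There are at least $1/\omega_k$ integers $r$ with $|r|\le1/\omega_k$. Each of them has $K_k(r)\ge\omega_k/C$, and has conditional probability at least $1/(C\sqrt k)$ by the local de Moivre–Laplace theorem. Hence $\mathbf E_k(G^\circ)^2\ge k^{3/2}\omega_k/C$, and $Q/\lambda\to\infty$. As $\rho$ and $\tilde{\mathbf E}H^2$ are $O(\lambda)$, (19) follows.

*Step 4: conclusion.* Put
$$\xi_j=\big(W_j^\circ-\tilde{\mathbf E}W_j^\circ-\ell_n(N_j-\lambda_j)\big)/\sqrt{v_n^\circ}.$$
By (16) and (18), $\sum_j\tilde{\mathbf E}\xi_j\zeta_j\to0$ and $\sum_j\tilde{\mathbf E}\xi_j^2\to1$. Lindeberg's condition follows from (4) and (17). Lemma A.3 and (16) give the normal limit.

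For the variance estimate, split $\hat\tau_j^\circ$ according to whether it exceeds $\epsilon n$. By (17), the large parts have total $\tilde{\mathbf P}$-mean $o(n)$. The second moments of the small parts sum to at most $\epsilon nv_n^\circ\le C\epsilon(v_n^\circ)^2$. By Lemma A.1, $\sum_j(\hat\tau_j^\circ-\tau_j^\circ)/v_n^\circ\to0$ in probability. Finally, $v_n^\circ=o(n^2)$ by (14), so the normal limit and (13) give $L_n^\circ-\ell_n\to0$ in probability. □

### 3.4 Cubic Partitions

In this section $X$ is uniform on $[0,1]^d$, and $\mathcal P_n$ consists of $m=h^{-d}$ cubes of side $h=h_n$. We assume that $h\to0$ and $\lambda=nh^d\to\infty$. First we let the posterior probability cross $1/2$.

**Corollary 2** *Let $P_1$ be Lipschitz, and let $\mathbf P\{|P_1(X)-1/2|\le t\}/(2t)\to\beta\in(0,\infty)$ as $t\downarrow0$.*

*(i) If $nh^{2d}\to0$ and $nh^{d+2}\to0$, then*
$$\sqrt n(\bar L_n-L_n)\xrightarrow{\mathcal D}N\big(0,\,L^*(1-L^*)+\beta/4\big).$$

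*(ii) Let $d=1$, so that (i) applies when $m^2/n\to\infty$. If $m^2/n\to0$, then $\sqrt n(\hat L_n-L_n)$ and $\sqrt n(\bar L_n-L_n)$ tend in distribution to $N(0,L^*(1-L^*))$. Otherwise $\hat L_n$ has no normal limit. If $m^2/n$ has a finite positive limit, then $\bar L_n$ has none either.*

*(iii) If $nh^d/\log n\to\infty$, then $\sqrt n(L_n^\circ-L_n)\xrightarrow{\mathcal D}N(0,L^*(1-L^*))$.*

PROOF

Let $\Theta_n=\theta_j$ on $\{X\in A_{nj}\}$. Then $|\Theta_n-(2P_1(X)-1)|\le Ch$, so $R_n^*\to L^*>0$. By Lemma 1, $0\le\ell_n-R_n^*\le e/\sqrt\lambda$. Furthermore $\mathbf P\{|\Theta_n|\le t\}\le C(t+h)$, and therefore
$$\mathbf Ee^{-\lambda\Theta_n^2/10}\le C(h+\lambda^{-1/2}).\tag{20}$$
If $h^2\lambda\to0$, dominated convergence gives
$$\sqrt\lambda\,\mathbf E\varphi(\sqrt\lambda\Theta_n)=\int_0^\infty\sqrt\lambda\,\mathbf P\{|\Theta_n|\le x/\sqrt\lambda\}\,x\varphi(x)\,dx\to\beta\int_0^\infty x^2\varphi(x)\,dx=\frac\beta2.$$
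In that case Lemma 1(iv) and (20) yield
$$\Gamma_n\sim\beta m/2,\qquad \sum_j\tau_j\sim\beta n/4.\tag{21}$$

(i): Combine (21) with Corollary 1.

(ii): By (20) and Lemma 1(iii), $\Gamma_n\le C(\sqrt{n/m}+m)$, so Theorem 2 gives the first claim. Along a subsequence on which $m^2/n$ is bounded away from zero, we have $h^2\lambda\to0$, and (21) shows that $\Gamma_n$ is not $o(\sqrt n)$. If $m^2/n$ has a finite positive limit, then (8) and (21) force $c_n$ to be of order $\sqrt n$. But $\lambda$ and $\Gamma_n$ are of that order too, so (7) fails.

(iii): By (14) and (20), $n^{-1}\sum_j\tau_j^\circ\le C(h+\lambda^{-1/2})\sqrt{\log(e+m)}\to0$. Apply Theorem 4. □

**Remark.** For $d=1$ and $P_1(x)=x$, the variance in (i) is $3/16+1/4=7/16$. The usual 95% interval, based on $\bar L_n(1-\bar L_n)$, then has limiting coverage of about 80%. The interval based on $\hat v_n$ has limiting coverage 95%.

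Pintér (2002, Proposition 1) motivated the margin condition by the large bias of $\hat L_n$ when the labels are fair coin flips. The deleted estimate can have a normal limit even then, at a slower rate.

**Proposition 1** *Let $P_1\equiv1/2$. The deleted estimate has a normal limit if and only if $m^3/n\to\infty$, and then*
$$(8\pi nm)^{1/4}(\bar L_n-L_n)\xrightarrow{\mathcal D}N(0,1).$$

PROOF

By Lemma 1(iv), $\Gamma_n\sim\sqrt{nm/(2\pi)}$ and $\sum_j\tau_j\sim n\sqrt{\lambda/(8\pi)}$. If $m^3/n\to\infty$, take $c_n^2=n\sqrt{\lambda/(8\pi)}$. Then $\lambda=o(c_n)$, so (7) and (8) hold.

Conversely, suppose that (7) and (8) hold and that $m^3=O(n)$ along a subsequence. Then (8) gives $c_n^2=O(n\sqrt\lambda)=O(\lambda^2)$, so $\Gamma_n=o(c_n)$ by (7). Since $v_n(c_n)\le n+c_n\Gamma_n$, (8) now gives $c_n=O(\sqrt n)$. Hence $\Gamma_n=o(\sqrt n)$, a contradiction. □

## A Appendix

Here $\xi_j=f_{nj}(U_j,V_j)$ with real functions $f_{nj}$, and $\sum_j\tilde{\mathbf E}|\xi_j|<\infty$ for each $n$. As before, $\chi(x)=\min(x^2,|x|)$. The method is the classical one cited in the Introduction. We give proofs because Step 3 of Theorem 3 needs a version with neither bounded variances nor a normal limit.

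**Lemma A.1** *For large $n$,*
$$\mathbf E\sum_j|\xi_j|\le C\sum_j\tilde{\mathbf E}|\xi_j|,\qquad \mathbf E\Big(\sum_j(\xi_j-\tilde{\mathbf E}\xi_j)\Big)^2\le C\sum_j\tilde{\mathbf E}\xi_j^2.$$
*If $\tilde{\mathbf E}\xi_j=0$ for all $j$ and $x=\sum_j\tilde{\mathbf E}\chi(\xi_j)$, then $\mathbf E|\sum_j\xi_j|\le C(x+\sqrt x)$.*

PROOF

Let $J$ be a set of cells of total probability at most $2/3$. The law of $(U_j,V_j)_{j\in J}$ under $\mathbf P$ has a density with respect to its law under $\tilde{\mathbf P}$. At a configuration of $k$ points, this density is
$$\tilde{\mathbf P}\Big\{\sum_{j\notin J}N_j=n-k\Big\}\Big/\tilde{\mathbf P}\Big\{\sum_jN_j=n\Big\}.$$
It is bounded by an absolute constant, by Stirling's formula. By (2), for large $n$ the cells can be split into two such sets. This gives the first two inequalities. For the third, apply them to $\xi_jI_{\{|\xi_j|>1\}}$ and $\xi_jI_{\{|\xi_j|\le1\}}$, respectively. □

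**Lemma A.2** *Let $w(x)=e^{ix}-1-ix$. Suppose that $\tilde{\mathbf E}\xi_j=0$ for all $j$, and*
$$\sum_j\tilde{\mathbf E}\chi(\xi_j)=O(1),\quad \max_j\tilde{\mathbf E}\chi(\xi_j)\to0,\quad \sum_j\tilde{\mathbf E}\xi_j\zeta_j\to0,\quad \sum_j\tilde{\mathbf E}|\xi_j|\zeta_j^2\to0.$$
*Then for every $t$*
$$\mathbf E\exp\Big(it\sum_j\xi_j\Big)=\exp\Big(\sum_j\tilde{\mathbf E}w(t\xi_j)\Big)+o(1).$$

PROOF

Constants may depend on $t$. We have $|w|\le2\chi$ and $\operatorname{Re}w\le0$. Also $\sum_j\tilde{\mathbf E}\chi(\xi_j)|\zeta_j|\to0$, because $\chi(\xi)|\zeta|\le\epsilon\chi(\xi)+|\xi|\zeta^2/\epsilon$ for every $\epsilon>0$.

Fix $l\ge2$. By (2), the cells can be split into $l$ groups of probability $1/l+o(1)$ each. One group $J$ has $\sum_{j\in J}\tilde{\mathbf E}\chi(\xi_j)\le C/l$. Put $\xi_j'=\xi_jI_{\{j\notin J\}}$. By Lemma A.1 and the bounds on $w$, replacing $\xi_j$ by $\xi_j'$ changes each side of the assertion by at most $C/\sqrt l$. Put
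$$\Lambda_n'=\sum_j\tilde{\mathbf E}w(t\xi_j'),\qquad u_n=\sum_j\tilde{\mathbf E}\xi_j'\zeta_j=o(1)-\sum_{j\in J}\tilde{\mathbf E}\xi_j\zeta_j.$$
From $|\xi|\le\sqrt{\chi(\xi)}+\chi(\xi)$ and the Cauchy–Schwarz inequality, $|u_n|\le C/l+o(1)$.

For fixed $y$ let $z_j=\tilde{\mathbf E}w(t\xi_j'+y\zeta_j)$. Then $\sum_j|z_j|=O(1)$ and $\max_j|z_j|\to0$. The identity
$$w(x+x')=w(x)+w(x')-xx'+ix'w(x)+(e^{ix}-1)w(x'),$$
together with (4) and the hypotheses, gives $\sum_jz_j=\Lambda_n'-y^2/2-tyu_n+o(1)$. By independence,
$$\Psi_n(y):=\tilde{\mathbf E}\exp\Big(i\sum_j(t\xi_j'+y\zeta_j)\Big)=\prod_j(1+z_j)=e^{\Lambda_n'-y^2/2-tyu_n}+o(1).$$

For large $n$ and $|y|\le\pi\sqrt n$, the factors with $j\in J$ show that
$$|\Psi_n(y)|\le\exp\Big(-\frac n{2l}\big(1-\cos(y/\sqrt n)\big)\Big)\le e^{-y^2/(\pi^2l)}.$$
Fourier inversion in the integer variable $\sum_jN_j$, Stirling's formula and dominated convergence now give
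$$\mathbf E\exp\Big(it\sum_j\xi_j'\Big)=\frac{\int_{-\pi\sqrt n}^{\pi\sqrt n}\Psi_n(y)\,dy}{2\pi\sqrt n\,\tilde{\mathbf P}\{\sum_jN_j=n\}}=e^{\Lambda_n'+t^2u_n^2/2}+o(1).$$
Let $n\to\infty$ and then $l\to\infty$. □

**Lemma A.3** *Suppose that $\tilde{\mathbf E}\xi_j=0$ for all $j$, $\ \sum_j\tilde{\mathbf E}\xi_j^2\to v<\infty$ and $\sum_j\tilde{\mathbf E}\xi_j\zeta_j\to0$. Suppose also that Lindeberg's condition holds, that is, $\sum_j\tilde{\mathbf E}[\xi_j^2;|\xi_j|>\epsilon]\to0$ for every $\epsilon>0$. Then $\sum_j\xi_j\xrightarrow{\mathcal D}N(0,v)$ under $\mathbf P$.*

PROOF

Lindeberg's condition gives $\max_j\tilde{\mathbf E}\xi_j^2\to0$ and $\sum_j\tilde{\mathbf E}w(t\xi_j)\to-vt^2/2$. The Cauchy–Schwarz inequality and (4) give $\sum_j\tilde{\mathbf E}|\xi_j|\zeta_j^2\to0$. Apply Lemma A.2. □

In applying this lemma we have used that Lindeberg's condition holds for $M_j/\sqrt n$ by (4), and that it is preserved by domination, addition and centering.

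## References

[1] Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

[2] Bartlett, M. S. (1938). The characteristic function of a conditional statistic. *J. London Math. Soc.*, 13, pp. 62–67.

[3] Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems*, 33. arXiv:2007.12671.

[4] Braga-Neto, U. and Dougherty, E. (2005). Exact performance of error estimators for discrete classifiers. *Pattern Recognition*, 38, pp. 1799–1814.

[5] Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025). Compound selection decisions: an almost SURE approach. arXiv:2511.11862.

[6] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

[7] Du, H., Liu, Z., Li, X. and Guo, B. (2026). How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

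[8] Györfi, L. and Horváth, M. (1998). On the asymptotic normality of the resubstitution error estimate for partitioning classification rule. In *Advances in Data Science and Classification*, Springer, pp. 197–204.

[9] Holst, L. (1979). Two conditional limit theorems with applications. *Annals of Statistics*, 7, pp. 551–557.

[10] Le Cam, L. (1958). Un théorème sur la division d'un intervalle par des points pris au hasard. *Publ. Inst. Statist. Univ. Paris*, 7, pp. 7–16.

[11] Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

[12] Morris, C. (1975). Central limit theorems for multinomial sums. *Annals of Statistics*, 3, pp. 165–188.

[13] Nachum, I., Urbanke, R. and Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

[14] O'Connell, N. S. and Speiser, J. L. (2026). A theory of cross-validation variance. arXiv:2611.14463.

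[15] Pintér, M. (2002). On the rate of convergence of error estimates for the partitioning classification rule. *Theoretical Computer Science*, 284, pp. 181–196.

[16] Zhang, C.-H. and Zhang, Z. (2009). Asymptotic normality of a nonparametric estimator of sample coverage. *Annals of Statistics*, 37, pp. 2582–2595.
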